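\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ts}[2]{\overline{T}_{#1,#2}}
\newcommand{\eps}{\varepsilon}

\title{On the failure rate of iterated equilibrium distributions for sums of independent lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
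A lifetime is $s$-IFR if its $s$-iterated distribution has increasing failure rate. The cases $s=1,2,3$ are the IFR, DMRL and DVRL classes. The first class is closed under convolution, and the second is known not to be. We determine how many iteration steps are needed to recover an increasing failure rate after summation. Let $R(s,n)$ be the least $r$ such that every sum of $n$ independent $s$-IFR lifetimes is $r$-IFR. We prove that, as $n\to\infty$,
\[
R(2,n)\sim\frac{4}{81\pi^2}\log^3 n,\qquad R(3,n)\sim\frac{2}{27\pi^2}\log^3 n,
\]
and that for $s\geq4$ no such $r$ exists, even for two summands. The second formula extends to every fixed $s\geq 3$ if the log-concavity that defines the class is required on the whole real line. We deduce exponential approximations, valid at every deductible, for the higher order stop-loss transforms of these sums.
\end{abstract}

\section{Introduction}
Repeated passage to the equilibrium distribution generates a hierarchy of ageing notions, which goes back to Averous and Meste~\cite{AM89} and Fagiuoli and Pellerey~\cite{FP93}. It was developed further by Nanda et al.~\cite{NHAG}, Arab and Oliveira~\cite{AO19} and Arab et al.~\cite{AHO20}. For a fixed initial distribution, limits of the iteration were considered by Harkness and Shantaram~\cite{HS69} and Jedidi et al.~\cite{JBH24}. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} identified the limits for the Gamma and Weibull families, and gave a recursion for the iterated distributions of a convolution power. Their work leads to the question studied here: what happens to ageing when the number of summands and the iteration step grow together?

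We first fix the terminology. A \emph{lifetime} is a nonnegative absolutely continuous random variable. For any real random variable $X$, integer $s\geq1$ and $x\in\dR$, the stop-loss transform of order $s-1$ is
\[
\pi_{X,s}(x)=\dE(X-x)_+^{s-1},\qquad\mbox{with }\pi_{X,1}(x)=\dP(X>x).
\]
\begin{definition}
The iterated distributions induced by a lifetime $X$ have the tails $\Ts{X}{1}(x)=\dP(X>x)$ and
\[
\Ts{X}{s+1}(x)=\int_x^\infty\Ts{X}{s}(t)\,dt\Big/\int_0^\infty\Ts{X}{s}(t)\,dt,\qquad x\geq0,
\]
as long as the integrals are finite.
\end{definition}
Fubini's theorem gives $\Ts{X}{s}=\pi_{X,s}/\pi_{X,s}(0)$ (see~\cite{AO19}). So the failure rate of the $s$-iterated distribution is nondecreasing exactly when $\pi_{X,s}$ is log-concave on $[0,\infty)$.
\begin{definition}
A lifetime $X$ is $s$-IFR if $\pi_{X,s}$ is finite and log-concave on $[0,\infty)$. A real random variable $X$ belongs to $\cL_s$ if $\pi_{X,s}$ is finite and log-concave on $\dR$. We denote by $R(s,n)$ the least $r$ such that every sum of $n$ independent $s$-IFR lifetimes is $r$-IFR, with $R(s,n)=\infty$ if there is none.
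\end{definition}
These classes increase with $s$. For $s=1,2,3$, being $s$-IFR means having increasing failure rate (IFR), decreasing mean residual life (DMRL) and decreasing variance of the residual life (DVRL), respectively.

Sums describe standby systems and aggregate claims, so behavior under convolution is a basic question about any ageing class. Barlow, Marshall and Proschan~\cite{BMP63} proved that $R(1,n)=1$. Bondesson~\cite{Bon83} showed that the DMRL class is not closed under convolution, that is, $R(2,2)>2$. Kopoci\'nska and Kopoci\'nski~\cite{KK85} showed that it is preserved by adding an independent IFR lifetime. The preservation of log-concavity under convolution gives $R(s,n)\leq sn$ for $s\leq3$ (Lemma~\ref{lem:basic} below), and we know of no earlier bound that is sublinear in $n$. Our main result gives the answer at each level of the hierarchy.

\begin{theorem}\label{thm:main}
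As $n\to\infty$,
\[
R(2,n)\sim\frac{4}{81\pi^2}\log^3n\qquad\mbox{and}\qquad R(3,n)\sim\frac{2}{27\pi^2}\log^3n.
\]
For every $s\geq4$ and $n\geq2$, $R(s,n)=\infty$.
\end{theorem}

The breakdown at $s=4$ occurs because the definition only involves a half-line. For the classes $\cL_s$, the same law holds at every order $s\geq3$. Put
\[
\kappa_s=\frac{2\alpha}{27\pi^2},\qquad\mbox{where }\alpha=\tfrac23\mbox{ if }s=2\quad\mbox{and}\quad\alpha=1\mbox{ if }s\geq3.
\]
\begin{theorem}\label{thm:line}
Fix $s\geq2$ and $\eps>0$. The following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] If $X_1,\ldots,X_n\in\cL_s$ are independent, then $X_1+\cdots+X_n\in\cL_r$ for every $r\geq(\kappa_s+\eps)\log^3n$.
\item[(ii)] There are $n$ i.i.d.\ bounded lifetimes in $\cL_s$, with a law depending on $n$, whose sum is not $r$-IFR for any $r\leq(\kappa_s-\eps)\log^3n$.
\end{enumerate}
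\end{theorem}
In (i) the summands may have different laws and unrelated scales, and the threshold for $n$ depends only on $s$ and $\eps$. We do not make this threshold explicit.

\begin{remark}
The exponent $3$ has a simple heuristic explanation. After an exponential tilt, $r$ integrations amount to adding a Gamma variable with shape $r$. A tilted summand may jump by $t$ with probability about $e^{-t}$. The sum then lives on a lattice of span $t$, and its variance is roughly $ne^{-t}$. The Gamma variable damps the lattice oscillation by the factor $\exp(-2\pi^2r/t^2)$, and log-concavity requires this factor to be smaller than the inverse of the variance. Thus we need $2\pi^2r\geq t^2(\log n-t)$, and the maximum of the right-hand side is $\frac4{27}\log^3n$.
\end{remark}

Tilting and local limit estimates were used by Odlyzko and Richmond~\cite{OR85} to prove log-concavity of high convolution powers of lattice distributions. Our argument builds on that idea. For arbitrary summands, however, the tilted sum need not be approximately normal. We treat this situation through strong unimodality and an isoperimetric inequality.

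The rest of the paper has four sections. Section 2 compares the two families of classes, settles the case $s\geq4$ and introduces the tilting. Section 3 proves a local limit theorem, where the constants $\kappa_s$ arise. Section 4 proves the upper bound for arbitrary convolutions. Section 5 gives the matching examples and the application to stop-loss transforms.

\section{Stop-loss transforms on the real line}
Throughout, $c$ and $C$ are positive constants that may change from one occurrence to the next. A function is called unimodal if its upper level sets are intervals. We use the following classical facts (see~\cite{SW14}). Convolution preserves log-concavity. A weak limit of log-concave laws is log-concave, possibly degenerate. The convolution of a unimodal density with a log-concave density is unimodal (Ibragimov~\cite{Ibr56}).

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] An $s$-IFR lifetime is $(s+1)$-IFR, and $\cL_s\subset\cL_{s+1}$.
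\item[(b)] Let $X\in\cL_s$ and let $Y$ be independent of $X$. If $Y\in\cL_t$, then $X+Y\in\cL_{s+t}$. If $Y$ has a log-concave density, then $X+Y\in\cL_s$.
\item[(c)] For $s\leq3$, a lifetime is $s$-IFR if and only if it belongs to $\cL_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
A log-concave $\pi_{X,s}$ decays exponentially at $+\infty$, so all the transforms involved are finite. Parts (a) and (b) follow from the identities
\[
\pi_{X,s+1}(x)=s\int_x^\infty\pi_{X,s}(u)\,du,\qquad \pi_{X,s}\ast\pi_{Y,t}=B(s,t)\,\pi_{X+Y,s+t},\qquad \pi_{X,s}\ast f_Y=\pi_{X+Y,s}.
\]
Part (c) is clear for $s=1$. For $s=2,3$ the function $\pi_{X,s}$ is of class $C^{s-1}$, so it suffices to check log-concavity on $(-\infty,0]$. On this half-line $\pi_{X,2}(x)=\dE X-x$, which is log-concave, and $\pi_{X,3}(x)=(\dE X-x)^2+\Var X$. Thus $(\log\pi_{X,3})''(x)$ has the sign of $\Var X-(\dE X-x)^2$. If $X$ is $3$-IFR, this is nonpositive at $x=0$, hence for all $x\leq0$.
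\end{proof}

At the next order the situation changes completely.

\begin{proposition}\label{prop:four}
For each $n\geq2$ there are $n$ independent $4$-IFR lifetimes whose sum is not $r$-IFR for any $r$.
\end{proposition}
\begin{proof}
Let $E$ be exponential with rate $1$. Let $X_1$ be uniform on $(0,\delta)$ with probability $9/10$, and distributed as $1+E$ with probability $1/10$. For $x\geq0$,
\[
10\,\pi_{X_1,4}(x)=P(x)+\frac{9}{4\delta}(\delta-x)_+^4,\qquad P=\pi_{1+E,4}.
\]
The function $P$ is log-concave, and $P(0)P''(0)=16\cdot12<15^2=P'(0)^2$. The second term is of class $C^2$ and vanishes for $x\geq\delta$. On $[0,\delta]$ it is $O(\delta)$, together with its first two derivatives. Hence $X_1$ is $4$-IFR for small $\delta<1$.

Let $X_2$ be exponential with rate $2$. For $x>1$, the density of $X_1+X_2$ is
\[
\frac15e^{1-x}+\frac15\Big(9\,\frac{e^{2\delta}-1}{2\delta}-e^2\Big)e^{-2x},
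\]
and both coefficients are positive because $e^2<9$. Take the other summands uniform on $(0,1)$. For every $r$ and $x>n$, the total sum $S$ then satisfies $\pi_{S,r}(x)=a_re^{-x}+b_re^{-2x}$ with $a_r,b_r>0$. This function is strictly log-convex.
\end{proof}

The classes $\cL_s$ also contain many laws that have no classical ageing property.

\begin{proposition}\label{prop:doubling}
For every $D\geq1$ there is an integer $s=s(D)$ with the following property. If $X\leq a$ almost surely and $\dP(X\geq a-2y)\leq D\,\dP(X\geq a-y)$ for all $y>0$, then $X\in\cL_s$.
\end{proposition}
\begin{proof}
Let $Y=a-X$, $k\geq2$ and $A(y)=\dE(y-Y)_+^{k+2}$. The function $A$ is positive exactly for $y>0$. Fix $y>0$ and reweight the law of $Y$ proportionally to $(1-Y/y)_+^k$, marking the new moments by a star. The inequality $AA''\leq (A')^2$ at $y$ is equivalent to
\[
(k+1)\Var_*(Y/y)\leq(1-\dE_*Y/y)^2.
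\]
Splitting the range of $kY/y$ into dyadic intervals, we get
\[
\dE_*(Y/y)^2\leq\frac{4\,\dE\big[(kY/y)^2e^{-kY/y}\big]}{k^2\,\dP(Y\leq y/k)}
\leq\frac4{k^2}\Big(1+\sum_{j\geq1}(4D)^je^{-2^{j-1}}\Big).
\]
So the required inequality holds for all $y>0$ once $k$ is large in terms of $D$. Take $s=k+3$.
\end{proof}

We now introduce the tilting. If $\dE e^{\theta X}<\infty$, let $X^{[\theta]}$ have the law $e^{\theta x}\dP(X\in dx)/\dE e^{\theta X}$. Tilting commutes with convolution. We write $\Gamma_k$ for a Gamma variable with shape $k$ and rate $1$, independent of everything else, and $\gamma_k$ for its density. A direct computation shows that, for $\theta>0$,
\begin{equation}\label{eq:tilt}
X^{[\theta]}-\frac{\Gamma_k}{\theta}\quad\mbox{has the density}\quad\frac{\theta^k}{(k-1)!\,\dE e^{\theta X}}\;e^{\theta x}\pi_{X,k}(x).
\end{equation}

We shall also need some standard estimates, all with absolute constants. Let $f$ be a log-concave density with distribution function $F$, mean $m$ and standard deviation $\sigma$. Then
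\begin{equation}\label{eq:lc1}
f(x)\leq\frac C\sigma e^{-c|x-m|/\sigma}\ \mbox{ for all }x,\qquad f(x)\geq\frac c\sigma\ \mbox{ for }|x-m|\leq c\sigma
\end{equation}
(see~\cite[Section 5]{LV07}), and
\begin{equation}\label{eq:lc2}
F(1-F)\leq C\sigma f
\end{equation}
(see~\cite[Section 4]{Bob99}). In particular, the total variation of $f$ is $2\sup f\leq C/\sigma$. Its characteristic function satisfies
\begin{equation}\label{eq:lc3}
|\widehat f(\xi)|^2\leq(1+c\sigma^2\xi^2)^{-1}.
\end{equation}
This follows from Taylor's formula for small $\sigma|\xi|$, from the bound on the variation for large $\sigma|\xi|$, and from the lower bound in (\ref{eq:lc1}) in between.

Finally, the tilts of $f$ are log-concave. By (\ref{eq:lc1}), the set of $\tau$ for which $e^{\tau x}f(x)$ is integrable is therefore an open interval. On this interval, the standard deviation $\sigma(\tau)$ of the tilted density satisfies
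\begin{equation}\label{eq:lc4}
\big|1/\sigma(\tau)-1/\sigma\big|\leq C|\tau|,
\end{equation}
because the derivative of $\sigma(\tau)^2$ is the third central moment, which is $O(\sigma(\tau)^3)$.

\section{A local limit theorem for Gamma smoothed sums}
In this section and the next, $s\geq2$ and $\eps>0$ are fixed, and constants may depend on them. We write
\[
\ell=\log n,\qquad r_n=\lceil(\kappa_s+\eps)\ell^3\rceil,
\]
and we fix $b\in(\frac12,1)$ such that $b^8(\kappa_s+\eps)\geq\kappa_s$.

\begin{definition}
A random variable $Z$ is \emph{admissible} if $Z+\Gamma_s$ has a log-concave density. A \emph{system} consists of $n$ independent admissible variables $Z_1,\ldots,Z_n$ and an integer $r\in[r_n,2r_n]$.
\end{definition}
For a system, $p$, $m$ and $\sigma^2$ denote the density, mean and variance of
\[
W=Z_1+\cdots+Z_n+\Gamma_r.
\]
We put $v_i=\Var Z_i$ and number the variables so that $v_1\geq\cdots\geq v_n$. The density of $Z_i+\Gamma_s$ is denoted by $f_i$, and its variance by $\sigma_i^2=v_i+s$. Constants are admissible, so a shorter list of variables can always be completed with zeros. Our goal, reached in Section 4, is to show that $p$ is unimodal when $r$ is slightly larger than $r_n$.

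Let $Z$ be admissible and centered, with variance $v$. Jensen's inequality and (\ref{eq:lc1}) give $\dE\exp(c|Z|/\sqrt{v+s})\leq C$. Hence
\begin{equation}\label{eq:third}
\dE|Z|^3\leq Cv(\sqrt v+\ell)+C/n.
\end{equation}
Indeed, for $v\geq1$ the left side is at most $Cv^{3/2}$, and for $v<1$ we split the expectation at $|Z|=C\ell$. For small variances we need the precise rate of decay of the tails.

\begin{lemma}\label{lem:one}
There are $v_*,\xi_0\in(0,1]$ with the following properties. Let $Z$ be admissible with variance $v$, let $Z'$ be an independent copy of $Z$, and put $D=|Z-Z'|$.
\begin{enumerate}
\item[(a)] If $v\leq v_*$, then $\dE[D^2;D\geq t]\leq Ce^{-bt}$ for all $t>0$.
\item[(b)] If $v\leq v_*$, $s=2$ and $t>0$, then the law of $D$ restricted to $[t,\infty)$ is the sum of a measure with density at most $Ce^{-bt}$ and a measure with mass at most $Ce^{-4t}$.
\item[(c)] If $v>v_*$, then $|\dE e^{i\xi Z}|^2\leq(1+cv\xi^2)^{-1}$ for $|\xi|\leq\xi_0$.
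\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\dE Z=0$, and let $f$ be the density of $Z+\Gamma_s$. Since $\gamma_s$ is $1$-Lipschitz and bounded by $1$, we have $f\leq1$ and $|f-\gamma_s|\leq\sqrt v$.

(a) Fix $b'\in(b,1)$. The function $\log\gamma_s$ has a chord with slope greater than $5$ and a chord with slope less than $-b'$. If $v_*$ is small, the chords of $\log f$ over the same intervals satisfy the same inequalities. By concavity,
\[
f(z)\leq C\min(e^{5z},e^{-b'z}),\qquad z\in\dR.
\]
So, for each $\tau\in(-5,b')$, the quantity $\dE e^{\tau Z}=(1-\tau)^s\int e^{\tau z}f(z)\,dz$ is bounded uniformly in $Z$. In particular $\dE e^{(b+b')D/2}\leq C$, which gives (a).

(b) Reducing $v_*$, we may assume that $0<f(3)<f(2)$. As $e^zf(z)$ is nondecreasing, we get $-1\leq f'/f\leq0$ on $(3,\infty)$. In the sense of distributions, the law of $Z$ is $f+2f'+f''$, and log-concavity gives $f''\leq (f')^2/f$. Hence on $(3,\infty)$ this law has a density bounded by $f(1+f'/f)^2\leq f$. The event $\{Z>3\}$ therefore contributes to the law of $Z-Z'$ a density which, at $u\geq t$, is at most $\dE f(u+Z')\leq Ce^{-bt}$. The remaining mass on $[t,\infty)$ is at most $\dP(Z'\leq3-t)\leq Ce^{-4t}$.

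(c) For $|\xi|\leq1$, (\ref{eq:lc3}) gives
\[
|\dE e^{i\xi Z}|^2=(1+\xi^2)^s|\widehat f(\xi)|^2\leq\frac{1+2^s\xi^2}{1+cv\xi^2}.
\]
This proves the claim, with a smaller $c$, when $v$ exceeds some constant $v^*$. For $v_*<v\leq v^*$, use $\dE\cos(\xi D)\leq1-v\xi^2+C|\xi|^3$ and take $\xi_0$ small.
\end{proof}

Reducing $\xi_0$ if necessary, we assume that $\log(1+\xi^2)\geq b\xi^2$ for $|\xi|\leq\xi_0$.

\begin{theorem}\label{thm:llt}
Consider a sequence of systems with $n\to\infty$ and $v_1/\sigma^2\to0$. Then the density of $(W-m)/\sigma$ and its first two derivatives converge uniformly to the standard normal density and its first two derivatives.
\end{theorem}
\begin{proof}
Let $\chi$ be the characteristic function of $W-m$. Since $\sigma^2\geq r\geq c\ell^3$, inequality (\ref{eq:third}) yields Lyapunov's condition, so $\chi(u/\sigma)\to e^{-u^2/2}$ for each $u$. By Fourier inversion and dominated convergence, it is enough to cover $\dR$ by a set on which
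\begin{equation}\label{eq:dom}
|\chi(\xi)|\leq(1+c\sigma^2\xi^2)^{-2}
\end{equation}
and at most two sets $B$ for which
\[
I(B)=\sigma^3\int_B(1+\xi^2)|\chi(\xi)|\,d\xi\longrightarrow0.
\]
Call the index $i$ small if $v_i\leq v_*$, and let $V$ be the sum of the $v_i$ over small indices. Throughout, $n$ is large.

\medskip\noindent\textit{The frequencies $|\xi|>\xi_0$.}
Since $r\leq n$, we have $\sigma^2\leq2v_1+n\sigma_3^2$, so $\sigma_3^2\geq\sigma^2/(2n)$. Also $|\chi(\xi)|\leq|\widehat f_1\widehat f_2\widehat f_3(\xi)|(1+\xi^2)^{-(r-3s)/2}$. By (\ref{eq:lc3}),
\[
I(\{|\xi|>\xi_0\})\leq Cn^{3/2}e^{-cr}\longrightarrow0.
\]

\noindent\textit{The frequencies $|\xi|\leq\xi_0$, when $V\leq\sigma^2/3$.}
If $r\geq\sigma^2/3$, then (\ref{eq:dom}) follows from $(1+\xi^2)^{-r/2}\leq(1+r\xi^2/4)^{-2}$. Otherwise, the variances of the indices that are not small add up to at least $\sigma^2/3$. Each of them is at most $w=\sigma^2/12$, so $1+cv_i\xi^2\geq(1+cw\xi^2)^{v_i/w}$. Lemma~\ref{lem:one}(c) now gives (\ref{eq:dom}).

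\medskip\noindent\textit{The frequencies $|\xi|\leq\xi_0$, when $V>\sigma^2/3$.}
Here $\sigma^2\leq3n$. Let $\Lambda$ be the sum, over small indices, of the laws of $|Z_i-Z_i'|$. Then
\[
|\chi(\xi)|\leq\Psi(\xi)(1+\xi^2)^{-r/2},\qquad\Psi(\xi)=\exp\Big(-\frac12\int(1-\cos\xi u)\,\Lambda(du)\Big).
\]
The measure $u^2\Lambda(du)$ has mass $2V$. Let $t>0$ be a median of it, so that $[0,t]$ and $[t,\infty)$ both have mass at least $V$. Put
\[
H=ne^{-bt},\qquad\xi_1=2\pi b/t.
\]
Lemma~\ref{lem:one}(a) gives $\sigma^2\leq CH$. As $\sigma\to\infty$, it follows that $H\geq1$, $t\leq2\ell$ and $\xi_1\geq1/\ell$. Since $1-\cos x\geq cx^2$ for $|x|\leq2\pi b$, we have
\begin{equation}\label{eq:centre}
\Psi(\xi)\leq e^{-c\sigma^2\xi^2}\qquad\mbox{for }|\xi|\leq\xi_1.
\end{equation}
This implies (\ref{eq:dom}) on that range. It remains to treat $B=\{\xi_1<|\xi|\leq\xi_0\}$.

We use Wiener's classical argument for positive definite functions. The function $\Psi$ is a characteristic function, and the triangle $\Delta(\xi)=(1-\ell|\xi|)_+$ has a nonnegative Fourier transform. Hence, for every $a\in\dR$,
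\[
\int\Psi(\xi)\Delta(\xi-a)\,d\xi\leq\int\Psi(\xi)\Delta(\xi)\,d\xi\leq C/\sigma,
\]
the last step by (\ref{eq:centre}). As $\Psi\geq0$, we get $\int_{-1}^1\Psi\leq C\ell/\sigma$. By the choices of $\xi_0$ and $b$,
\begin{equation}\label{eq:IB}
I(B)\leq C\ell\sigma^2\exp\Big(-\frac{2\pi^2b^3r}{t^2}\Big)\leq C\ell\sigma^2\exp\Big(-\frac{4\alpha}{27}\,\frac{(\ell/b)^3}{(bt)^2}\Big).
\end{equation}
For $a,x>0$ we have $x^2(a-x)\leq4a^3/27$. Taking $a=\ell/b$ and $x=bt$ gives
\[
I(B)\leq C\ell\sigma^2e^{-\alpha(\ell/b-bt)}=C\ell\,\frac{\sigma^2}{H^\alpha}\,n^{-\alpha(1/b-1)}.
\]
If $s\geq3$, this tends to zero because $\alpha=1$ and $\sigma^2\leq CH$. If $s=2$, it tends to zero when $\sigma^2\leq\ell^4H^{2/3}$. If $s=2$ and $t\leq\ell/4$, then (\ref{eq:IB}) directly gives $I(B)\leq C\ell n^{1-128/81}\to0$.

The last case is $s=2$, $t>\ell/4$ and $\sigma^2>\ell^4H^{2/3}$. By Lemma~\ref{lem:one}(a), the measure $u^2\Lambda(du)$ has bounded mass on $(3\ell,\infty)$. So $\Lambda([t,3\ell])\geq c\sigma^2/\ell^2$, which tends to infinity. Now apply Lemma~\ref{lem:one}(b), noting that $ne^{-4t}\leq1$. It shows that $\Lambda$ dominates a measure on $[0,3\ell]$ with density at most $CH$ and mass $\mu\geq c\sigma^2/\ell^2$.

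Let $\xi\in B$, so that $|\xi|\geq1/\ell$. For each $d>0$, the set $\{u\in[0,3\ell]:1-\cos\xi u\leq d^2\}$ has length at most $Cd\ell$. For $d=c\mu/(H\ell)$ with $c$ small, it carries at most half of the mass $\mu$. Therefore
\[
\int(1-\cos\xi u)\,\Lambda(du)\geq\frac{d^2\mu}2\geq\frac{c\sigma^6}{H^2\ell^8}\geq c\ell^4,
\]
and $I(B)\leq Cn^{3/2}e^{-c\ell^4}\to0$.
\end{proof}

The first part of the next result also covers systems in which a few summands dominate.

\begin{corollary}\label{cor:llt}
There is $\beta>0$ such that, for large $n$, every system satisfies:
\begin{enumerate}
\item[(a)] $\sup p\leq C/\sigma$ and $p(m)\geq c/\sigma$;
\item[(b)] if $v_1\leq\beta\sigma^2$, then $(\log p)''(m)<0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:llt}, there is $\beta>0$ such that both conclusions hold when $n$ is large and $v_1\leq\beta\sigma^2$. Suppose that $v_1>\beta\sigma^2$, so that $\sqrt\beta\,\sigma\leq\sigma_1\leq\sigma$. The density $p$ is the convolution of $f_1$ with the law of $Y=Z_2+\cdots+Z_n+\Gamma_{r-s}$. By (\ref{eq:lc1}),
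\[
\sup p\leq C/\sigma,\qquad p(m)\geq\frac c\sigma\,\dP(|Y-\dE Y|<c\sigma).
\]
We show that this probability cannot tend to zero along a sequence of systems with $n\to\infty$. Let $k=\lfloor r/s\rfloor$, which tends to infinity. The variable $Z_2+\cdots+Z_k+\Gamma_{r-s}$ has a log-concave density. The other summands of $Y$ have variances at most $\sigma^2/k$. By (\ref{eq:third}), the sum of their third absolute central moments is $o(\sigma^3)$. So, along a subsequence, $(Y-\dE Y)/\sigma$ converges weakly to the convolution of a log-concave law and a normal law, both possibly degenerate. The limit is centered, since the variances are bounded. Its support is an interval, which must contain $0$. Hence it gives positive mass to $(-c,c)$, as required.
\end{proof}

\section{Iterated distributions of arbitrary convolutions}
We prove unimodality in two opposite situations, and then reduce every system to one of them. In the first, the largest variances are comparable.

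\begin{proposition}\label{prop:balanced}
There is an integer $M$ such that, for large $n$, the density $p$ is unimodal for every system with $\sigma_{2M}\geq\sigma_1/2$ and $r\geq r_n+Ms$.
\end{proposition}
\begin{proof}
The constants below do not depend on $M$. We take $n$ so large that $r\geq2Ms$.

The interval $J=\{\tau:\dE e^{\tau W}<\infty\}\subset(-\infty,1)$ is the intersection of the corresponding intervals for the $f_i$, so it is open. For $\tau\in J$, let $p_\tau$, $m(\tau)$ and $\sigma(\tau)$ be the density, mean and standard deviation of $W^{[\tau]}$. Let $\sigma_i(\tau)$ be the standard deviation of the tilt of $f_i$. Since $J$ is open, $m(\cdot)$ is an increasing bijection from $J$ onto the open interval $\{p>0\}$ (see~\cite[Chapter 9]{BN78}). Moreover, in distribution,
\[
(1-\tau)W^{[\tau]}=\sum_{i=1}^n(1-\tau)Z_i^{[\tau]}+\Gamma_r,
\]
and each $(1-\tau)Z_i^{[\tau]}$ is admissible. The statements of Corollary~\ref{cor:llt} are invariant under scaling, so they apply to $p_\tau$.

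By (\ref{eq:lc4}), we may choose $\tau_1=c/\sigma_1$ such that $\sigma_i/2\leq\sigma_i(\tau)\leq2\sigma_i$ for all $i$ and all $\tau\in J$ with $|\tau|\leq\tau_1$.

\medskip\noindent\textit{The case $|\tau|\leq\tau_1$.}
We have $\Var Z_i^{[\tau]}\leq4\sigma_1^2$ for all $i$, and $\sigma(\tau)^2\geq\sum_{i\leq2M}\sigma_i(\tau)^2\geq M\sigma_1^2/8$. If $M\geq32/\beta$, Corollary~\ref{cor:llt}(b) gives
\[
(\log p)''(m(\tau))=(\log p_\tau)''(m(\tau))<0.
\]

\noindent\textit{The case $|\tau|>\tau_1$.}
For $i\leq2M$, (\ref{eq:lc4}) gives $1/\sigma_i(\tau)\leq2/\sigma_1+C|\tau|\leq C|\tau|$. Among these indices, select the $M$ with the smallest $\sigma_i(\tau)$, and let $f$ be the convolution of the corresponding tilted densities $f_i$. Then $f$ is log-concave with variance at least $cM/\tau^2$, so its total variation is at most $C|\tau|/\sqrt M$.

We have $p_\tau=f\ast g$, where $g$ is the rescaled density of a system with Gamma parameter $r-Ms$. The variance of $g$ is at least that of $f$, hence at least $\sigma(\tau)^2/2$. Applying Corollary~\ref{cor:llt}(a) to $g$ and to $p_\tau$, we obtain
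\[
\sup|p_\tau'|\leq\frac{C|\tau|}{\sqrt M\,\sigma(\tau)}\leq\frac{C|\tau|}{\sqrt M}\,p_\tau(m(\tau)).
\]
If $M$ is large, $(\log p)'(m(\tau))=-\tau+(\log p_\tau)'(m(\tau))$ thus has the sign of $-\tau$.

So $p$ is increasing, then log-concave, then decreasing, and it is therefore unimodal.
\end{proof}

In the second situation, a few summands are much more spread out than the rest. For the rest we then only need an isoperimetric inequality, in the spirit of Bobkov and Houdr\'e~\cite{BH97}. The useful feature of the following one is that a single Gamma variable serves all the summands.

\begin{lemma}\label{lem:cheeger}
Let $Z_1,\ldots,Z_k$ be independent and admissible. The density $g$ and the distribution function $G$ of $Z_1+\cdots+Z_k+\Gamma_s$ satisfy
\[
G(1-G)\leq C(\sigma_1+\cdots+\sigma_k)\,g.
\]
\end{lemma}
\begin{proof}
Take independent copies $Z_i'$ of the $Z_i$ and $\Gamma^{(0)},\ldots,\Gamma^{(k)}$ of $\Gamma_s$. For $0\leq i\leq k$, put
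\[
U_i=Z_1'+\cdots+Z_i'+Z_{i+1}+\cdots+Z_k+\Gamma^{(i)}.
\]
Fix $x$ and let $I_i$ be the indicator of $\{U_i\leq x\}$. Since $U_0$ and $U_k$ are independent,
\[
2G(x)(1-G(x))=\dE|I_0-I_k|\leq\sum_{i=1}^k\dE|I_{i-1}-I_i|.
\]
Let $Y_i$ be the sum of the terms common to $U_{i-1}$ and $U_i$. The remainders $Z_i+\Gamma^{(i-1)}$ and $Z_i'+\Gamma^{(i)}$ have density $f_i$, and they are independent of each other and of $Y_i$. Conditioning on $Y_i$ and using (\ref{eq:lc2}), we find $\dE|I_{i-1}-I_i|\leq C\sigma_i\,\dE f_i(x-Y_i)=C\sigma_ig(x)$.
\end{proof}

The next result is a variant of Ibragimov's theorem in which the second factor need not be unimodal.

\begin{proposition}\label{prop:separated}
There is an absolute constant $K$ with the following property. Let $f\in C^2(\dR)$ be the convolution of three log-concave densities, each with standard deviation at least $L$. Let $g$ be a density whose distribution function satisfies $G(1-G)\leq(L/K)\,g$. Then $f\ast g$ is unimodal.
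\end{proposition}
\begin{proof}
All constants in this proof are absolute and do not depend on $K\geq2$. First, if $h$ is the convolution of three log-concave densities with standard deviations at least $cL$, then
\begin{equation}\label{eq:smooth}
\|h^{(j)}\|_\infty\leq CL^{-j}\|h\|_\infty,\qquad j=1,2.
\end{equation}
Indeed, by (\ref{eq:lc1}) the factor with the largest variance is bounded by $C\|h\|_\infty$, and each of the other two has total variation at most $C/L$.

The density $g$ is carried by the interval $\{0<G<1\}$ and is positive there, so $\{f\ast g>0\}$ is an interval. Suppose that $f\ast g$ is not unimodal. Then it has a local minimum at a point $y$ with $0<f\ast g(y)<\sup f$. Put $w(u)=f(y-u)$, so that
\begin{equation}\label{eq:min}
\int w'g=0,\qquad\int w''g\geq0.
\end{equation}
Let $u_0$ be a mode of $w$, and define $N(v)=\int_v^\infty|w'|g$. By (\ref{eq:min}), $N(u_0)=\int_{-\infty}^{u_0}|w'|g$. This number is positive. Otherwise $w$ would equal the positive constant $f\ast g(y)$ on $\{0<G<1\}$, and log-concavity would force this constant to be $\sup f$. In particular $G(u_0)>0$.

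We shall prove that $\int_{u_0}^\infty w''g<0$. By reflection, the same then holds on $(-\infty,u_0)$, which contradicts (\ref{eq:min}).

On $\{w>0\}$, the function $\psi=-w'/w$ is nondecreasing, $\psi(u_0)=0$ and $w''=(\psi^2-\psi')w$. Let $u_1=\inf\{u:w(u)>0,\ \psi(u)>1/L\}\in(u_0,\infty]$, and note that $w>0$ on $[u_0,u_1)$. If $u_1<\infty$, the function $w(u)e^{u/L}$ is integrable and has its maximum at $u_1$. By (\ref{eq:lc4}) it satisfies (\ref{eq:smooth}), which gives
\begin{equation}\label{eq:far}
|w^{(j)}(u)|\leq CL^{-j}w(u_1),\qquad u\geq u_1,\quad j=1,2.
\end{equation}

Let $v\in[u_0,u_1]$ be finite. By (\ref{eq:far}) and the definition of $u_1$, we have $|w'|\leq Cw(v)/L$ on $[v,\infty)$. Hence $N(v)\leq Cw(v)(1-G(v))/L$. If $G(v)\leq\frac12$, then $g\geq G/L\geq\psi G$ on $[u_0,v]$, so $wG$ is nondecreasing there. In that case (\ref{eq:smooth}) gives
\[
N(v)\leq N(u_0)\leq Cw(u_0)G(u_0)/L\leq Cw(v)G(v)/L.
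\]
Combining the two bounds, we get
\begin{equation}\label{eq:N}
N(v)\leq\frac CL\,w(v)G(v)(1-G(v))\leq\frac CK\,w(v)g(v).
\end{equation}

Next suppose that $u_1<\infty$. By (\ref{eq:far}), we can choose $u_2=u_1+cL$ such that $w\geq w(u_1)/2$ on $[u_1,u_2]$. Writing $G_j=G(u_j)$, we have
\[
N(u_1)\geq w(u_1)(G_2-G_1)/(2L).
\]
Together with (\ref{eq:N}), this gives $G_2\leq CG_1$. On the other hand, integrating the hypothesis on $g$ gives $G_2(1-G_1)\geq e^{cK}G_1(1-G_2)$. Since $G_1>0$, for large $K$ we obtain $1-G_2\leq\frac12(1-G_1)$, that is, $1-G_1\leq2(G_2-G_1)$. Using (\ref{eq:far}) again,
\begin{equation}\label{eq:tail}
\int_{u_1}^\infty w''g\leq CL^{-2}w(u_1)(1-G_1)\leq CN(u_1)/L.
\end{equation}

Finally, with the convention $N(\infty)=0$, Fubini's theorem gives
\[
Q:=\int_{u_0}^{u_1}\psi'N=\int_{u_0}^{u_1}\psi^2wg+\frac{N(u_1)}L.
\]
This number is finite, and it is positive because $N(u_0)>0$. By (\ref{eq:tail}) and (\ref{eq:N}),
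\[
\int_{u_0}^\infty w''g\leq CQ-\int_{u_0}^{u_1}\psi'wg\leq(C-cK)Q<0
\]
when $K$ is large enough.
\end{proof}

Passing from an arbitrary system to one of these two situations costs only $O(\log n)$ further steps.

\begin{theorem}\label{thm:unimodal}
Let $k=3+2M\lceil2\log_2n\rceil$ and $r=r_n+(k+M)s$, with $M$ as in Proposition~\ref{prop:balanced}. For large $n$ and any independent admissible $Z_1,\ldots,Z_n$, the density of $Z_1+\cdots+Z_n+\Gamma_r$ is unimodal.
\end{theorem}
\begin{proof}
For large $n$ we have $r\leq2r_n$ and $k+2M\leq n$. We distinguish two cases.

\medskip\noindent\textit{The case where $\sigma_{j+2M}\geq\sigma_j/2$ for some $j\leq k$.}
Proposition~\ref{prop:balanced} shows that $Z_j+\cdots+Z_n+\Gamma_{r-(j-1)s}$ has a unimodal density. We obtain $p$ by convolving it with the log-concave densities $f_1,\ldots,f_{j-1}$, and Ibragimov's theorem applies.

\medskip\noindent\textit{The case where $\sigma_{j+2M}<\sigma_j/2$ for all $j\leq k$.}
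Then $\sigma_k\leq n^{-2}\sigma_3$. Write $p=f\ast g$, where $g$ is the density of $Z_{k+1}+\cdots+Z_n+\Gamma_s$, and $f$ is the convolution of $f_1$, $f_2$ and the density of $Z_3+\cdots+Z_k+\Gamma_{r-3s}$. These three factors are log-concave, with standard deviations at least $L=\sigma_3$. Also $f\in C^2(\dR)$, since $r-s\geq4$. Lemma~\ref{lem:cheeger} gives $G(1-G)\leq Cn\sigma_kg\leq(CL/n)g$. So Proposition~\ref{prop:separated} applies for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(i)]
Let $S=X_1+\cdots+X_n$, and let $r$ be as in Theorem~\ref{thm:unimodal}. We claim that $e^{\theta x}\pi_{S,r}(x)$ is unimodal in $x$ for every real $\theta$. For $\theta\leq0$, it is nonincreasing.

Suppose that $\theta>0$ and $\dE e^{\theta X_i}=\infty$ for some $i$. The function $e^{\theta x}\pi_{X_i,s}(x)$ is log-concave, tends to zero at $-\infty$ and is not integrable. Hence it is nondecreasing. Since $\pi_{S,r}(x)$ is a positive multiple of
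\[
\dE\int_0^\infty u^{r-s-1}\pi_{X_i,s}\big(x+u-(S-X_i)\big)\,du,
\]
the function $e^{\theta x}\pi_{S,r}(x)$ is also nondecreasing.

For the remaining $\theta>0$, the variables $Z_i=-\theta X_i^{[\theta]}$ are admissible, by (\ref{eq:tilt}). The claim then follows from Theorem~\ref{thm:unimodal} and from (\ref{eq:tilt}) applied to $S$.

Given two points at which $\pi_{S,r}$ is positive, choose $\theta$ so that $e^{\theta x}\pi_{S,r}(x)$ takes the same value at both. Unimodality says that $\log\pi_{S,r}$ lies above its chord between them. So $S\in\cL_r$. For large $n$ we have $r\leq(\kappa_s+2\eps)\log^3n$. As $\eps$ is arbitrary, Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\section{Iterated distributions induced by nearly binomial sums}
We now show that the constants $\kappa_s$ cannot be lowered. We use the Hellinger distance, normalized by $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and write $d_H(X,Y)$ for the distance between the laws of $X$ and $Y$. Recall that $d_H^2$ is convex in each argument, is bounded by the $L^1$ distance, and does not increase when the same Markov kernel is applied to both laws.

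\begin{lemma}\label{lem:hellinger}
Let $W$ have a log-concave density, and put $h(d)=d_H^2(W,W+d)$. Then $|\dE e^{2\pi iW}|\leq h(1)/2$. Moreover, if $h(1)\leq1$, then $h(d)\leq2d\,h(1)$ for $0\leq d\leq1$.
\end{lemma}
\begin{proof}
Let $p$ be the density of $W$, $p_\pm(y)=p(y\pm\frac12)$ and $\Delta=p_++p_--2p$. Log-concavity gives $\Delta\leq(\sqrt{p_+}-\sqrt{p_-})^2$. As $\int\Delta=0$, it follows that $\int|\Delta|\leq2h(1)$. The first claim follows from $\int e^{2\pi iy}\Delta(y)\,dy=-4\,\dE e^{2\pi iW}$.

The function $a(d)=1-h(d)/2=\int\sqrt{p(y)p(y-d)}\,dy$ is log-concave, with $a(0)=1$. So $a(d)\geq a(1)^d$ on $[0,1]$. If $a(1)\geq\frac12$, this gives $1-a(d)\leq-d\log a(1)\leq2d(1-a(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(ii)]
We may assume that $\eps<\kappa_s$. By Lemma~\ref{lem:basic}(a), it is enough to consider $r=\lfloor(\kappa_s-\eps)\log^3n\rfloor$. We first define a variable $Y$ with values in $\{0\}\cup[1,1+\delta]$ such that $-Y\in\cL_s$.

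\medskip\noindent\textit{The case $s\geq3$.}
Let $\delta=0$ and $\dP(Y=0)=\dP(Y=1)=\frac12$. The function $\dE(y-Y)_+^2$ is of class $C^1$. It equals $y^2/2$ on $[0,1]$ and $(y-\frac12)^2+\frac14$ on $[1,\infty)$. Both pieces are log-concave, so $-Y\in\cL_3\subset\cL_s$.

\medskip\noindent\textit{The case $s=2$.}
Let $\delta=n^{-1/9}$, which is at most $\frac12$ for large $n$. Let the law of $Y$ be proportional to a unit mass at $0$ plus one half of Lebesgue measure on $[1,1+\delta]$. Up to a constant factor, $A(y)=\dE(y-Y)_+$ equals $y+\frac14(y-1)_+^2$ on $[0,1+\delta]$. It is affine afterwards, and of class $C^1$ on $(0,\infty)$. On $(1,1+\delta)$ we have $AA''\leq1\leq(A')^2$, so $-Y\in\cL_2$.

\medskip
In both cases, let $S=-(Y_1+\cdots+Y_n)$, where the $Y_i$ are independent copies of $Y$, and suppose that $S\in\cL_r$. Take $\theta=\frac23\log n$. By (\ref{eq:tilt}), $W=-S^{[\theta]}+\Gamma_r/\theta$ has a log-concave density. We may write
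\[
W=U_1+\cdots+U_N+\Gamma_r/\theta,
\]
where the $U_j\in[1,1+\delta]$ are i.i.d., $N$ is binomial with parameters $n$ and $q$, and all these variables are independent. Here $q\asymp n^{-2/3}$ if $s\geq3$, and $q\asymp\delta n^{-2/3}$ if $s=2$. Thus $nq\asymp n^{\alpha/3}$ and $nq\delta^2\leq C$. Consequently,
\begin{equation}\label{eq:below}
|\dE e^{2\pi iW}|\geq(1-2\pi^2q\delta^2)^n\Big(1+\frac{4\pi^2}{\theta^2}\Big)^{-r/2}\geq c\,e^{-2\pi^2r/\theta^2}.
\end{equation}

For an upper bound, let $a_j=\dP(N=j)$, and let $e_j=(1-q)a_j+qa_{j-1}$ be the binomial probabilities with parameters $n+1$ and $q$. Put $\nu=(n+1)q(1-q)$. Then $a_{j-1}-a_j=e_j(j-(n+1)q)/\nu$, so
\[
d_H^2(N,N+1)\leq\sum_{j=0}^{n+1}\frac{(a_{j-1}-a_j)^2}{e_j}=\frac1\nu.
\]
Hence $d_H^2(W,W+U)\leq1/\nu$, where $U$ is a further independent copy of $U_1$. Also
\[
h(1)\leq d_H^2(\Gamma_r,\Gamma_r+\theta)\leq\theta\int|\gamma_r'|\leq C\theta/\sqrt r\leq1
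\]
for large $n$. Lemma~\ref{lem:hellinger} then gives $d_H^2(W+U,W+1)\leq\dE h(U-1)\leq2\delta h(1)$. By the triangle inequality, $\sqrt{h(1)}\leq\nu^{-1/2}+\sqrt{2\delta h(1)}$, so $h(1)\leq Cn^{-\alpha/3}$. Comparing with (\ref{eq:below}) through Lemma~\ref{lem:hellinger}, we find
\[
r\geq\frac{\theta^2}{2\pi^2}\Big(\frac\alpha3\log n-C\Big)\geq\kappa_s\log^3n-C\log^2n.
\]
This is false for large $n$, so $S\notin\cL_r$.

It remains to turn the summands into lifetimes. Let $V_1,\ldots,V_n$ be uniform on $(0,1)$, independent of each other and of the $Y_i$. Pointwise limits preserve log-concavity, so $S+\omega\sum V_i\notin\cL_r$ for some small $\omega>0$. This failure is witnessed by three points, which a large translation moves into $[0,\infty)$. Hence, for large $a$, the variables $X_i=a-Y_i+\omega V_i$ are i.i.d.\ bounded lifetimes whose sum is not $r$-IFR. They belong to $\cL_s$ by Lemma~\ref{lem:basic}(b).
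\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s=2,3$, combine Theorem~\ref{thm:line} with Lemma~\ref{lem:basic}(c). For $s\geq4$, combine Proposition~\ref{prop:four} with Lemma~\ref{lem:basic}(a).
\end{proof}

In~\cite{AHO19}, higher order stop-loss transforms of Gamma variables are approximated by exponential functions at a fixed deductible. Theorem~\ref{thm:line} gives a counterpart for general sums, with an error bound that depends neither on the deductible nor on the summands.

\begin{corollary}\label{cor:stoploss}
Fix $s\geq2$ and $\eps>0$, and let $n$ be sufficiently large. Let $S$ be a sum of $n$ independent variables in $\cL_s$, and let $k\geq(\kappa_s+\eps)\log^3n$ be an integer. For any $x$ with $\dP(S>x)>0$, put $\lambda=k\,\dE(S-x)_+^{k-1}/\dE(S-x)_+^k$. Then, for all $u\geq0$,
\[
e^{-\lambda u}-\frac1k\leq\Big(1-\frac{\lambda u}k\Big)_+^k\leq\frac{\dE(S-x-u)_+^k}{\dE(S-x)_+^k}\leq e^{-\lambda u}.
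\]
\end{corollary}
\begin{proof}
The first inequality is elementary. By Minkowski's inequality $\pi_{S,k+1}^{1/k}$ is convex, and by Theorem~\ref{thm:line}(i) $\log\pi_{S,k+1}$ is concave. Comparing each function with its tangent at $x$ gives the other two inequalities.
\end{proof}

\begin{remark}
Fix $\rho>0$. Consider independent claims, each capped by its own policy limit and reaching that limit with probability at least $\rho$, and otherwise arbitrary. Proposition~\ref{prop:doubling} applies with $D=1/\rho$. So Theorem~\ref{thm:line}(i) and Corollary~\ref{cor:stoploss} hold for their sum, with the constant $2/(27\pi^2)$, once $n$ is large in terms of $\rho$ and $\eps$. The same is true of every weighted sum $\pm a_1\pm\cdots\pm a_n$ of independent fair signs. For these sums, the proof of Theorem~\ref{thm:line}(ii) shows that equal weights are asymptotically the worst case.
\end{remark}

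\end{document}
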